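\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{C}}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ran}{\operatorname{Ran}}

\title{Sharp boundary stabilization threshold and generic convergence to standing waves for the hinged cubic biharmonic Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

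\begin{document}
\maketitle

\begin{abstract}
We consider the equation $i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y-\mu(x)|y|^2y$ on $(0,\ell)$, with hinged ends, one collocated feedback acting on $\partial_x^2y(t,0)$, and initial data of any size in $L^2$. For $\mu=0$, the feedback fails only on a discrete set of critical values of $\gamma$. For constant $\mu\neq0$, we prove that all solutions tend to zero if and only if $\mu>0$ and $\gamma\geq-5\pi^2/\ell^2$, the largest critical value. The decay is exponential above this threshold and has the optimal rate $t^{-1/4}$ at it. In all other cases there are undamped standing waves. We then prove that, for each real $\gamma$ and a Baire generic smooth real coefficient $\mu(x)$, every solution converges, up to a phase, to a single standing wave or to zero. The proofs use a singular multiplier, degree theory, and a transversality argument applied to the equation together with its linearizations.
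\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification}. 35Q55, 35B40, 93D15, 93B07, 34B15.\\
{\it Key words and phrases}. Biharmonic Schr\"odinger equation, boundary stabilization, critical parameters, standing waves, generic properties.

\section{Introduction and main results}

This paper concerns the long time behavior of the cubic fourth-order Schr\"odinger equation on an interval $(0,\ell)$ under a single boundary feedback. The system is
\begin{equation}\label{sys}
\begin{cases}
i\partial_ty=-\partial_x^4y+\gamma\partial_x^2y-\mu(x)|y|^2y,&t>0,\ x\in(0,\ell),\\
y(t,0)=y(t,\ell)=\partial_x^2y(t,\ell)=0,\quad \partial_x^2y(t,0)=i\kappa\,\partial_xy(t,0),&t>0,\\
y(0,x)=y_0(x),&x\in(0,\ell),
\end{cases}
\end{equation}
where $\gamma\in\R$, $\kappa>0$, and the Kerr coefficient $\mu$ is smooth and real. The defocusing case is $\mu>0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(0,\ell)$. Each $y_0\in L^2(0,\ell)$ generates a global solution (Proposition \ref{wp}), and
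\begin{equation}\label{mass}
\|y(t)\|^2+2\kappa\int_0^t|\partial_xy(s,0)|^2ds=\|y_0\|^2 .
\end{equation}
We say that System \eqref{sys} is \emph{globally stable} if all its solutions tend to zero in $L^2(0,\ell)$. The simplest obstructions are the \emph{undamped standing waves} $e^{i\omega t}\phi(x)$, where $\omega\in\R$ and the \emph{profile} $\phi\not\equiv0$ solves the overdetermined problem
\begin{equation}\label{prof}
\begin{cases}
\phi''''-\gamma\phi''+\mu|\phi|^2\phi=\omega\phi,\\
\phi(0)=\phi'(0)=\phi''(0)=\phi(\ell)=\phi''(\ell)=0.
\end{cases}
\end{equation}
Profiles are always counted up to a constant phase.

Equations of this type model light propagation in Kerr media with higher order dispersion \cite{KS}. For the linear equation, boundary control with collocated observation was studied by Wen, Chai and Guo \cite{WCG} when $\gamma=0$, and controllability with clamped ends and variable coefficients in \cite{AB1}. Our starting point is the work of Ammari and Bouzidi \cite{AB}. They showed that, for $\gamma<0$, the linear hinged equation is exactly controllable through $\partial_x^2y(t,0)$ precisely when $\gamma$ avoids the set
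\[
\Gamma^*=\Big\{-\frac{\pi^2}{\ell^2}(p^2+q^2)\ :\ p,q\in\N^*,\ p<q\Big\},\qquad \gamma^*:=\max\Gamma^*=-\frac{5\pi^2}{\ell^2}.
\]
For the nonlinear equation, large solutions have been stabilized by an internal damping. This was done on the circle by Capistrano-Filho and Cavalcante \cite{CC}, and on compact manifolds, under geometric and unique continuation assumptions, by Song, Zheng and Zhou \cite{SZZ}. These proofs rest on unique continuation from the damping region. For \eqref{sys}, a solution that loses no mass has only three of its four Cauchy data equal to zero at $x=0$, and unique continuation can fail.

The same difficulty is well known for the Korteweg--de Vries equation with boundary dissipation and the critical lengths of Rosier \cite{Ros}. Small solutions decay exponentially at non-critical lengths \cite{PVZ}, and decay also at certain critical ones \cite{CCS,Ng}; see \cite{NX} for a recent account. Nonzero steady states can exist \cite{DN}. We know of no earlier sharp criterion for global stability, and of no description of the limits of large solutions, for either equation. Our first result gives the criterion for \eqref{sys}.

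\begin{theorem}\label{T1}
Let $\mu\neq0$ be constant. System \eqref{sys} is globally stable if and only if $\mu>0$ and $\gamma\geq\gamma^*$. More precisely:\\
{\bf(a)} If $\mu>0$ and $\gamma>\gamma^*$, there is $\delta>0$ such that, for every $R>0$,
\[\|y(t)\|\leq C_Re^{-\delta t}\|y_0\|\quad\text{whenever }\|y_0\|\leq R.\]
{\bf(b)} If $\mu>0$ and $\gamma=\gamma^*$, then $\|y(t)\|\leq C_R(1+t)^{-1/4}$ whenever $\|y_0\|\leq R$. Some solutions satisfy $\|y(t)\|\geq c(1+t)^{-1/4}$ with $c>0$.\\
{\bf(c)} If $\mu>0$ and $\gamma<\gamma^*$, there is an undamped standing wave. If $\mu<0$, there are infinitely many, for every $\gamma\in\R$.
\end{theorem}

Thus a defocusing nonlinearity replaces the discrete set $\Gamma^*$ by the open half-line $(-\infty,\gamma^*)$, and a focusing one replaces it by $\R$. It remains to find out what solutions do when they do not decay. In the linear case, a solution may keep several frequencies forever. This happens when $-\gamma\ell^2/\pi^2=65=1^2+8^2=4^2+7^2$. Our second result shows that a generic Kerr coefficient excludes all asymptotic behavior other than a single standing wave. Set
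\[
\mathcal N(\gamma)=\#\Big\{(p,q)\ :\ 1\leq p<q,\ -\frac{\pi^2}{\ell^2}(p^2+q^2)>\gamma\Big\},
\]
so that $\mathcal N(\gamma)\sim\ell^2|\gamma|/(8\pi)$ as $\gamma\to-\infty$.

\begin{theorem}\label{T2}
For each $\gamma\in\R$ there is a residual, hence dense, set $\mathcal R\subset C^\infty([0,\ell];\R)$ such that, for all $\mu\in\mathcal R$ and $\kappa>0$:\\
{\bf(a)} Each bounded subset of $L^2(0,\ell)$ contains only finitely many profiles.\\
{\bf(b)} For every $y_0\in L^2(0,\ell)$ there is a function $\phi$, either a profile or zero, such that
\[
\lim_{t\to+\infty}\ \min_{\theta\in\R}\|y(t)-e^{i\theta}\phi\|=0 .
\]
Moreover, for each constant $\mu_0>0$, there are at least $\mathcal N(\gamma)$ profiles whenever $\mu\in\mathcal R$ is sufficiently close to $\mu_0$ in the uniform norm.
\end{theorem}

No sign condition is imposed on $\mu$, and $\gamma$ may belong to $\Gamma^*$. We do not know whether the constants $\mu$ in Theorem \ref{T1}(c) have properties (a) and (b).

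Theorem \ref{T2} is the analogue, with boundary damping in place of radiation, of Komech's conjecture on global attraction to stationary orbits for generic $U(1)$-invariant Hamiltonian equations \cite{Kom}. The cases of that conjecture surveyed in \cite{Kom,CKK} have point or mean field nonlinearities, and rely on the Titchmarsh convolution theorem. For power nonlinearities in high dimensions, Tao \cite{Tao} obtained a compact attractor without identifying it with the standing waves.

In Theorem \ref{T2} the nonlinearity stays exactly cubic and the linear part is not perturbed. Only a function of $x$ can be varied, and we must exclude every nontrivial dependence on $t$. We use a transversality lemma in the spirit of Smale \cite{Sm} and Henry \cite{He}, and apply it to the equation coupled with its linearizations. Rapidly oscillating variations of $\mu$ then produce the effect of all the nonlinearities $\chi(x)|y|^{2k}y$. This way of gaining directions is reminiscent of the saturation method in control theory \cite{AS}.

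Section \ref{S2} treats the linear and nonlinear spectral problems. Section \ref{S3} contains an observability estimate valid for all $\gamma$, and its consequences for \eqref{sys}. Theorems \ref{T1} and \ref{T2} are proved in Sections \ref{S4} and \ref{S5}. By rescaling $x$ and $t$, we assume from now on that $\ell=\pi$, so that $\gamma^*=-5$.

\section{Spectral analysis}\label{S2}

Let $\A=\partial_x^4-\gamma\partial_x^2$, with domain $\mathcal D(\A)=\{u\in H^4(0,\pi):u=u''=0\text{ at }0\text{ and }\pi\}$. This self-adjoint operator has eigenfunctions and eigenvalues
\[
\Phi_n(x)=\sqrt{2/\pi}\,\sin nx,\qquad\la_n=n^4+\gamma n^2,\qquad n\in\N^*.
\]
We put $\|u\|_s^2=\sum n^{2s}|\langle u,\Phi_n\rangle|^2$; thus $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $H^1_0$ and $H^2\cap H^1_0$. We have
\begin{equation}\label{diff}
\la_q-\la_p=(q^2-p^2)(p^2+q^2+\gamma).
\end{equation}
Hence, as in \cite{AB}, the eigenfunctions whose derivative vanishes at $0$ are the multiples of
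\[
\varphi_{pq}=\frac1{q^2-p^2}\Big(\frac{\sin px}p-\frac{\sin qx}q\Big),\qquad p<q,\quad p^2+q^2=-\gamma .
\]
Their eigenvalue is $-p^2q^2$. The function $\psi_{pq}=p\sin px+q\sin qx$ has the same eigenvalue and is orthogonal to $\varphi_{pq}$. Expanding the cube gives
\begin{equation}\label{cubic}
\big(pq(q^2-p^2)\big)^3\int_0^\pi\varphi_{pq}^3\psi_{pq}\,dx=-\frac{3\pi}8pq(q^2-p^2)-\frac\pi8q^2(q^2-3p^2)\mathbf 1_{\{q=3p\}}<0 .
\end{equation}

The threshold in Theorem \ref{T1} comes from a singular multiplier. Define
\[
\mathcal V=\{u\in\mathcal D(\A):u'(0)=0\},\qquad h(x)=-\cot\frac x2,\qquad Mu=2hu'+h'u .
\]
Note that $h'=(1-\cos x)^{-1}\geq\frac12$ and $h(\pi)=0$.

\begin{proposition}\label{mult}
The operator $M:\mathcal V\to L^2$ is bounded and skew-symmetric, and $|\langle Mu,u\rangle|\leq C\|u\|_1^2$. If $\gamma\geq-5$, then $\re\langle Mu,\A u\rangle\geq0$ for all $u\in\mathcal V$.
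\end{proposition}

\begin{proof}
The first assertions follow from Taylor's formula at $0$, integration by parts and Hardy's inequality. For the last one, by density we may assume that $u$ is a real sine polynomial with $u'(0)=0$. Then $u=\sin x\cdot P(\cos x)$ with $P(1)=0$. So $u=(1-\cos x)v$, where $v=\sum v_n\sin nx$ is a finite sum, and $Mu=-2(v\sin x)'-v$. With $v_0=0$, the coefficients of $\sin nx$ in $u$ and $Mu$ are
\[
v_n-\tfrac12(v_{n-1}+v_{n+1})\qquad\text{and}\qquad n(v_{n+1}-v_{n-1})-v_n .
\]
Their product equals $J_{n-1}-J_n$, where
\[
4J_n=(2n+1)(v_{n+1}-v_n)^2+v_n^2-v_{n+1}^2,\qquad J_0=0 .
\]
Let $d_n=\la_{n+1}-\la_n$. Two summations by parts give
\[
\frac8\pi\langle Mu,\A u\rangle=d_1v_1^2+\sum_{n\geq2}(d_n-d_{n-1})v_n^2+\sum_{n\geq1}(2n+1)d_n(v_{n+1}-v_n)^2 .
\]
Since $d_1=3(5+\gamma)$ and $d_n-d_{n-1}=12n^2+2+2\gamma$, all terms are nonnegative when $\gamma\geq-5$.
\end{proof}

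We turn to Problem \eqref{prof}. For $(\gamma,\omega,\sigma)\in\R^3$, let $\varphi$ solve
\begin{equation}\label{shoot}
\varphi''''-\gamma\varphi''+\sigma\mu\varphi^3=\omega\varphi,\qquad\varphi(0)=\varphi'(0)=\varphi''(0)=0,\quad\varphi'''(0)=1 .
\end{equation}
Set $S_\mu(\gamma,\omega,\sigma)=(\varphi(\pi),\varphi''(\pi))$. This map is smooth on the open set where $\varphi$ exists on $[0,\pi]$, which contains $\{\sigma=0\}$. By uniqueness for the Cauchy problem, the formula $\phi=\sqrt\sigma\varphi$ identifies the profiles with the zeros of $S_\mu$ such that $\sigma>0$.

\begin{lemma}\label{small}
Fix $\gamma$, and assume that $\int_0^\pi\mu\varphi_{pq}^3\psi_{pq}\,dx\neq0$ whenever $p^2+q^2=-\gamma$, $p<q$. Then $S_\mu$ has no sequence of zeros $(\gamma,\omega_j,\sigma_j)$ with $\omega_j$ bounded and $0<\sigma_j\to0$.
\end{lemma}

\begin{proof}
Along a subsequence, we would have $\omega_j\to\la_p$ and $\varphi_j\to\varphi_{pq}$ uniformly, for one such pair. For $g\in\{\varphi_{pq},\psi_{pq}\}$, the equation gives $(\omega_j-\la_p)\langle\varphi_j,g\rangle=\sigma_j\langle\mu\varphi_j^3,g\rangle$. The first choice of $g$ yields $\omega_j-\la_p=O(\sigma_j)$. The second then yields $\langle\mu\varphi_{pq}^3,\psi_{pq}\rangle=0$.
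\end{proof}

\begin{proposition}\label{defoc}
Let $\gamma_0<-5$, let $\mu_0>0$ be constant, and let $\|\mu-\mu_0\|_{L^\infty}$ be sufficiently small. Then $S_\mu(\gamma_0,\cdot,\cdot)$ has a zero with $\sigma>0$. If all such zeros are nondegenerate, there are at least $\mathcal N(\gamma_0)$ of them.
\end{proposition}

\begin{proof}
We may take $\mu_0=1$. Let $S=S_1$, and let $Z$ be the set of its zeros with $\gamma\geq\gamma_0$ and $\sigma\geq0$.

{\bf Step 1: $Z$ is compact.} Equation \eqref{shoot} has the first integral
\begin{equation}\label{first}
\varphi'\varphi'''-\tfrac12(\varphi'')^2-\tfrac\gamma2(\varphi')^2+\tfrac\sigma4\varphi^4-\tfrac\omega2\varphi^2=0 .
\end{equation}
On $Z$ we also have $\omega\|\varphi\|^2=\|\varphi''\|^2+\gamma\|\varphi'\|^2+\sigma\int\varphi^4$. Integrating \eqref{first} and eliminating $\omega$, we find
\[
2\|\varphi''\|^2+\frac\sigma4\int_0^\pi\varphi^4dx=-\gamma\|\varphi'\|^2\leq|\gamma|\,\|\varphi\|\,\|\varphi''\| .
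\]
Hence $\gamma<0$, $\|\varphi''\|\leq C\|\varphi\|$ and $\sigma\int\varphi^4\leq C\|\varphi\|^2$. It follows that $|\omega|\leq C$ and $\sigma\|\varphi\|_{L^\infty}^2\leq C$. So \eqref{shoot} is a linear equation with bounded coefficients, and $\varphi$ is bounded in $C^4[0,\pi]$. As $\varphi'''(0)=1$, the norm $\|\varphi\|_{L^\infty}$ is bounded below, and therefore $\sigma\leq C$. Thus $Z$ is a compact subset of the domain of $S$.

{\bf Step 2: two classes of zeros.} At $x=\pi$, \eqref{first} reads $\varphi'(\pi)\big(2\varphi'''(\pi)-\gamma\varphi'(\pi)\big)=0$ on $Z$. The two factors cannot both vanish, since $\varphi\not\equiv0$. So $Z$ is the union of two disjoint compact sets $Z_0$ and $Z_1$, on which the first and the second factor vanish respectively. Choose bounded open neighborhoods $O_0,O_1\subset\R^3$ of these sets, whose closures are disjoint and lie in the domain of $S$.

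The zeros with $\sigma=0$ correspond to the functions $\varphi_{pq}$. Such a point of $Z$ belongs to $Z_j$ exactly when $p+q\equiv j\pmod2$. Near it, write $\gamma=-k_1^2-k_2^2$ and $\omega=-k_1^2k_2^2$, with $0<k_1<k_2$. This change of variables has negative Jacobian, and
\[
S(\gamma,\omega,0)=\frac1{k_2^2-k_1^2}\begin{pmatrix}1/k_1&-1/k_2\\-k_1&k_2\end{pmatrix}\begin{pmatrix}\sin k_1\pi\\ \sin k_2\pi\end{pmatrix}.
\]
The matrix has positive determinant. Therefore $\det D_{(\gamma,\omega)}S$ has the sign $(-1)^{j+1}$ at every point of $Z_j\cap\{\sigma=0\}$.

{\bf Step 3: the degree.} Write $\mathcal N(\gamma_0)=\mathcal N_0+\mathcal N_1$ according to the parity of $p+q$. The pair $(1,2)$ shows that $\mathcal N_1\geq1$. Fix a small $\eps>0$. By compactness, the determinant has the same sign on $Z_j\cap\{\sigma=\eps\}$. By the implicit function theorem, this set has at least $\mathcal N_j$ points. By Lemma \ref{small} and \eqref{cubic}, none of its points has $\gamma=\gamma_0$. Consider the half-planes
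\[
H_\theta=\{(\gamma_0+r\cos\theta,\ \omega,\ \eps+r\sin\theta):r>0,\ \omega\in\R\},\qquad0\leq\theta\leq\pi/2 .
\]
The map $S$ does not vanish on the relative boundary of $O_j\cap H_\theta$. So its Brouwer degree on this set, in the coordinates $(r,\omega)$, is independent of $\theta$. At $\theta=0$ its modulus is at least $\mathcal N_j$. The same is then true at $\theta=\pi/2$, where $\gamma=\gamma_0$. These two degrees are unchanged if $S$ is replaced by $S_\mu$ with $\mu$ uniformly close to $1$. Both assertions follow.
\end{proof}

In the focusing case we use topological shooting, a method developed for fourth-order equations in \cite{PT}.

\begin{proposition}\label{foc}
If $\mu<0$ is constant, there are infinitely many profiles, for every $\gamma\in\R$.
\end{proposition}

\begin{proof}
For $\alpha>0$ and $\eps\in\R$, let $u$ solve
\[
u''''-\eps u''+4u-u^3=0,\qquad u(0)=u'(0)=u''(0)=0,\quad u'''(0)=\alpha .
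\]
First take $\eps=0$. Then $u'u'''-\frac12(u'')^2+2u^2-\frac14u^4=0$, so
\begin{equation}\label{crit}
2(u'')^2=u^2(8-u^2)\quad\text{wherever }u'=0 .
\end{equation}
Let $\mathcal I$ be the set of $\alpha$ for which $u'$ has a first positive zero $x_1$ and $u''(x_1)<0$. This set is open, and $x_1$ is continuous on it. As $\alpha\to0$, we have $u'/\alpha\to\frac12\sinh x\sin x$ locally in $C^2$. So small values of $\alpha$ belong to $\mathcal I$ and satisfy $u'''(x_1)<0$. On the other hand, $u''''\geq-4$ as long as $u\geq0$. For large $\alpha$, the function $u$ thus increases beyond $\sqrt8$, and $\alpha\notin\mathcal I$ by \eqref{crit}.

Let $(0,\alpha_*)$ be the first component of $\mathcal I$, and let $u_*$ correspond to $\alpha_*$. Along a sequence $\alpha\uparrow\alpha_*$, we have $x_1\to x_*\in(0,\infty]$. On $[0,x_*)$, the solution $u_*$ is nondecreasing with values in $[0,\sqrt8]$; in particular it does not blow up.

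If $x_*=\infty$, then $u_*$ has a positive limit, and its first three derivatives tend to zero by interpolation. The first integral forces the limit to be $\sqrt8$. Then $u_*''''\to4\sqrt8$, which is absurd. So $x_*<\infty$ and $u_*'(x_*)=0$.

Since $\alpha_*\notin\mathcal I$, we have $u_*''=0$, hence $u_*=\sqrt8$, at the first positive zero of $u_*'$. This zero is $x_*$, because the constant $\sqrt8$ is not a solution. Now $u_*''''(x_*)>0$, and $u_*'\geq0$ to the left of $x_*$. Taylor's formula gives $u_*'''(x_*)>0$.

We have found $[\alpha_1,\alpha_2]\subset\mathcal I$ such that $u'''(x_1)$ has opposite signs at its endpoints. For $|\eps|\leq\eps_0$ small, $x_1(\alpha,\eps)$ remains defined and continuous, and these signs persist. For each large integer $n$, the Poincar\'e--Miranda theorem gives a point of $[\alpha_1,\alpha_2]\times[-\eps_0,\eps_0]$ where
\[
u'''(x_1)=0\quad\text{and}\quad\eps=\gamma\Lambda^{-2},\qquad\Lambda:=2nx_1/\pi .
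\]
There, $u$ is odd about $0$ and even about $x_1$, so $u(x+2x_1)=-u(x)$. Hence $\phi(x)=|\mu|^{-1/2}\Lambda^2u(\Lambda x)$ solves \eqref{prof} with $\omega=-4\Lambda^4$. These frequencies tend to $-\infty$ with $n$.
\end{proof}

\section{Observability and invisible solutions}\label{S3}

Let $Q=(0,T)\times(0,\pi)$. We abbreviate $C([0,T];X)$ and $L^p(0,T;X)$ by $C_TX$ and $L^p_TX$. For $f\in L^2(0,T)$ and $F\in L^1_TL^2$, consider
\begin{equation}\label{lin}
\begin{cases}
i\partial_tw+\partial_x^4w-\gamma\partial_x^2w=F,\\
w(t,0)=w(t,\pi)=\partial_x^2w(t,\pi)=0,\quad\partial_x^2w(t,0)=f(t).
\end{cases}
\end{equation}
A solution is a function $w\in C_TL^2$ whose coefficients $w_n=\langle w,\Phi_n\rangle$ satisfy
\begin{equation}\label{modal}
iw_n'+\la_nw_n+\Phi_n'(0)f=F_n .
\end{equation}
For $\zeta\in W^{1,1}(0,T)$, put $w_\zeta=\int_0^T\zeta w\,dt$. From \eqref{modal},
\[
\|w_\zeta\|_2\leq C\|\zeta\|_{W^{1,1}}\big(\|w\|_{C_TL^2}+\|f\|_{L^2}+\|F\|_{L^1_TL^2}\big).
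\]
So the observation $\Ob w=\partial_xw(\cdot,0)$ is well defined as the distribution $\zeta\mapsto w_\zeta'(0)$, and it depends continuously on $(w,f,F)$. If $\Ob w\in L^2(0,T)$, then $w_\zeta'(0)=\int\zeta\,\Ob w$ for all $\zeta\in W^{1,1}$, by approximation with test functions bounded in $W^{1,1}$.

The direct Ingham inequality $\int_0^T|\sum c_ne^{i\la_nt}|^2dt\leq C_T\sum|c_n|^2$ holds for any real sequence that is uniformly separated apart from finitely many terms \cite{KL}. With Duhamel's formula, it gives
\begin{equation}\label{adm}
\|\Ob w\|_{L^2}\leq C\big(\|w(0)\|_1+\|F\|_{L^1_TH^1_0}\big)\qquad\text{if }f=0 .
\end{equation}
The next estimate is a weak form of the observability inequality of \cite{AB}. It holds for every $\gamma$.

\begin{lemma}\label{obs}
If $w$ solves \eqref{lin} with $F\in L^2(Q)$ and $\Ob w\in L^2(0,T)$, then
\[
\|w\|_{L^2_{T/2}H^1_0}\leq C\big(\|w\|_{C_TL^2}+\|F\|_{L^2(Q)}+\|f\|_{L^2}+\|\Ob w\|_{L^2}\big).
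\]
\end{lemma}

\begin{proof}
After multiplication by a cutoff, we may assume that $w$ vanishes near $t=T$. Write $\hat g(\tau)=\int_0^Te^{-t-i\tau t}g(t)\,dt$. Then
\[
(\la_n-\tau+i)\hat w_n=iw_n(0)+\hat F_n-\Phi_n'(0)\hat f,\qquad\sum_n\Phi_n'(0)\hat w_n=\widehat{\Ob w}.
\]
Let $D_n=|\la_n-\tau+i|\geq1$, and let $m=m(\tau)$ minimize $D_m$. Since $2D_n\geq|\la_n-\la_m|$, \eqref{diff} gives $D_n\geq c|n-m|(n+m)^3$. Consequently
\[
\sum_{n\neq m}n^2D_n^{-7/8}\leq C\sum_{n\neq m}|n-m|^{-3/2}\leq C .
\]
We estimate $\hat w_n$ by the first identity for $n\neq m$, and $\hat w_m$ by the second. The Cauchy--Schwarz inequality yields
\[
\|\hat w\|_1\leq\sum_nn|\hat w_n|\leq C\Big(|\widehat{\Ob w}|+|\hat f|+\|\hat F\|+\Big(\sum_n|w_n(0)|^2D_n^{-9/8}\Big)^{1/2}\Big).
\]
The integral $\int_\R D_n^{-9/8}d\tau$ is finite and independent of $n$. Plancherel's theorem concludes the proof.
\end{proof}

Given $V_1,V_2\in C_TH^1$, let $Lz=i\partial_tz+\A z+V_1z+V_2\bar z$. The equation $Lz=F$ is always understood in the sense of \eqref{modal} with $f=0$. By Gronwall's lemma, it is well posed in $L^2$ and in $H^1_0$, in both time directions.

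\begin{corollary}\label{cor}
{\bf(a)} If $Lz=F\in C_TH^1_0$ and $\Ob z\in L^2(0,T)$, then $z\in C_TH^1_0$ and
\begin{equation}\label{peetre}
\|z\|_{C_TH^1_0}\leq C\big(\|\Ob z\|_{L^2}+\|F\|_{C_TH^1_0}+\|z(0)\|_{-3}\big),
\end{equation}
with $C$ uniform for $V_1,V_2$ in bounded sets.\\
{\bf(b)} The real vector space $K=\{z(0):Lz=0,\ \Ob z=0\}$ has finite dimension. Let $P$ be the projection onto $K$ which is orthogonal for $\re\langle\cdot,\cdot\rangle$. If $Lz\in L^2(Q)$ and $\Ob z=0$, then
\begin{equation}\label{closed}
\|z\|_{C_TL^2}\leq C\big(\|Lz\|_{L^2(Q)}+\|Pz(0)\|\big).
\end{equation}
\end{corollary}

\begin{proof}
By Lemma \ref{obs}, there is a time $t_0$ such that
\begin{equation}\label{t0}
\|z(t_0)\|_1\leq C\big(\|z(0)\|+\|Lz\|_{L^2(Q)}+\|\Ob z\|_{L^2}\big).
\end{equation}
Solving from $t_0$ in $H^1_0$ and using $\|u\|\leq\eps\|u\|_1+C_\eps\|u\|_{-3}$, we get (a). By (a), the unit ball of $K$ is precompact, so $\dim K<\infty$.

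If \eqref{closed} fails, there are $z_j$ with $\|z_j\|_{C_TL^2}=1$, $\Ob z_j=0$, $Lz_j\to0$ and $Pz_j(0)\to0$. Let $\tilde z_j$ solve $L\tilde z_j=0$ and agree with $z_j$ at a time given by \eqref{t0}. Then $\tilde z_j$ is bounded in $C_TH^1_0$, and $z_j-\tilde z_j\to0$ in $C_TL^2$. A subsequence of $\tilde z_j(0)$ converges in $L^2$, and along it $z_j\to z$ in $C_TL^2$. The limit satisfies $Lz=0$, $z(0)\in K$ and $Pz(0)=0$. Thus $z=0$, a contradiction.
\end{proof}

We now solve \eqref{sys}. Write $N(u)=|u|^2u$ and $Y_T=C_TL^2\cap L^2_TH^1_0$. The operator $A_\kappa=i(\partial_x^4-\gamma\partial_x^2)$, with the boundary conditions of \eqref{sys}, satisfies $\re\langle A_\kappa u,u\rangle=-\kappa|u'(0)|^2$. So $I-A_\kappa$ is injective, hence surjective by the Fredholm alternative. Therefore $A_\kappa$ generates a contraction semigroup $U(t)$ on $L^2$.

\begin{proposition}\label{wp}
For $y_0\in L^2$, System \eqref{sys} has a unique mild solution belonging to $Y_T$ for all $T$. It solves \eqref{lin} with $f=i\kappa\,\Ob y$ and $F=-\mu N(y)$, satisfies \eqref{mass}, and depends continuously on $y_0$. For $\|y_0\|\leq R$,
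\begin{equation}\label{est}
\|y\|_{Y_T}\leq C_{T,R}\|y_0\|,\qquad\|y-Uy_0\|_{Y_T}+\|\Ob(y-Uy_0)\|_{L^2(0,T)}\leq C_{T,R}\|y_0\|^3 .
\end{equation}
\end{proposition}

\begin{proof}
For $w_0\in\mathcal D(A_\kappa)$, the dissipation identity and Lemma \ref{obs} on $(0,2T)$ bound $\|Uw_0\|_{Y_T}+\|\Ob Uw_0\|_{L^2}$ by $C_T\|w_0\|$. By Duhamel's formula and density, the mild solution of the linear damped problem with source $F$ solves \eqref{lin} with $f=i\kappa\,\Ob w$, obeys the corresponding mass identity, and satisfies
\[
\|w\|_{Y_T}+\|\Ob w\|_{L^2}\leq C_T\big(\|w(0)\|+\|F\|_{L^1_TL^2}\big).
\]
Here $C_T$ can be taken nondecreasing in $T$. From $\|u\|_{L^\infty}^2\leq C\|u\|\|u\|_1$, we get
\begin{equation}\label{nl}
\begin{gathered}
\|N(u)-N(v)\|_{L^1_TL^2}\leq C\sqrt T\big(\|u\|_{Y_T}^2+\|v\|_{Y_T}^2\big)\|u-v\|_{Y_T},\\
\|N(u)\|_{L^1_TH^1_0}\leq C\|u\|_{Y_T}^3 .
\end{gathered}
\end{equation}
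The contraction principle gives a solution on an interval depending only on $R$. By \eqref{mass}, the argument can be iterated, and \eqref{est} follows.
\end{proof}

An \emph{invisible solution} is a bounded function $y\in C(\R;H^1_0)$ such that
\begin{equation}\label{inv}
i\partial_ty+\A y+\mu N(y)=0,\qquad\Ob y=0\quad\text{on }\R .
\end{equation}

\begin{proposition}\label{lasalle}
{\bf(a)} Each trajectory of \eqref{sys} is precompact in $L^2$. Its limit set as $t\to+\infty$ is nonempty and connected, and consists of values of invisible solutions. If zero is the only invisible solution, then $y(t)\to0$ uniformly for $y_0$ in bounded sets.\\
{\bf(b)} Invisible solutions belong to $C^\infty(\R\times[0,\pi])\cap C^\infty(\R;\mathcal V)$ and have constant $L^2$ norm.
\end{proposition}

\begin{proof}
{\bf(a)} By \eqref{mass} and \eqref{est}, a solution with $\|y_0\|\leq R$ meets a fixed ball of $H^1_0$ during each time interval of length one. This ball is compact in $L^2$. By continuity of the semiflow, all these solutions lie in a fixed compact set for $t\geq1$.

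So each limit set is nonempty, compact and connected, and it is a union of trajectories defined on $\R$. By \eqref{mass}, the norm is constant on it, and these trajectories satisfy \eqref{inv}. They are bounded and continuous in $H^1_0$: apply Duhamel's formula for $e^{it\A}$ from the times at which they meet the ball, and use \eqref{nl}. The last assertion follows from Dini's theorem on the compact set above.

{\bf(b)} Assume that $y\in C^j(\R;H^1_0)$, and let $u=\partial_t^jy$. By the equation, $u$ is $C^1$ for the norm $\|\cdot\|_{-3}$. The quotients $u^s=(u(\cdot+s)-u)/s$ satisfy $\Ob u^s=0$ and
\[
i\partial_tu^s+\A u^s+V_1^su^s+V_2^s\overline{u^s}=F^s,
\]
where $V_1^s,V_2^s,F^s$ converge in $C_TH^1_0$ as $s\to0$. For $j=0$, this follows by factoring the difference of two cubic terms. For $j\geq1$, it holds because $\partial_t^jN(y)-N'(y)u$ is a polynomial in time derivatives of $y,\bar y$ of order less than $j$.

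By \eqref{peetre}, $u^s$ is bounded in $C_TH^1_0$. The same estimate applied to $u^s-u^{s'}$ shows that $u^s$ converges there. Thus $y\in C^{j+1}(\R;H^1_0)$, and by induction $y\in C^\infty(\R;H^1_0)$. Regularity in $x$ follows from $\A y=-i\partial_ty-\mu N(y)$. The norm is constant because $\A$ is self-adjoint and $\mu$ is real.
\end{proof}

When $\mu=0$, an invisible solution satisfies $\sum\Phi_n'(0)y_n(0)e^{i\la_nt}=0$ on $\R$. So its values lie in the span of the $\varphi_{pq}$ with $p^2+q^2=-\gamma$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of this span. It commutes with $U(t)$, by \eqref{modal}. The proof of Proposition \ref{lasalle}(a), applied on $\Ran\Pi$, gives a time $T_0$ such that
\begin{equation}\label{half}
\|U(T_0)\Pi\|_{L^2\to L^2}\leq\tfrac12 .
\end{equation}

\section{Proof of Theorem \ref{T1}}\label{S4}

Part (c) follows from Propositions \ref{defoc} and \ref{foc}. Let now $\mu>0$ and $\gamma\geq-5$, and let $y$ be an invisible solution. By Proposition \ref{mult}, the function $I(t)=\frac12\im\langle My,y\rangle$ is bounded, and
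\begin{align*}
I'(t)=\im\langle My,\partial_ty\rangle&=-\re\langle My,\A y\rangle-\frac\mu2\int_0^\pi h'|y|^4dx\\
&\leq-\frac\mu{4\pi}\|y(0)\|^4 .
\end{align*}
Hence $y=0$. By Proposition \ref{lasalle}, the solutions of \eqref{sys} tend to zero uniformly on bounded sets. It remains to find the rates when $\eps:=\|y_0\|>0$ is small.

\medskip
\noindent{\bf(a)} If $\gamma>-5$, then $\Pi=I$. By \eqref{est} and \eqref{half}, $\|y(T_0)\|\leq\frac34\|y_0\|$ for small $\eps$. This gives exponential decay.

\medskip
\noindent{\bf(b)} Let $\gamma=-5$, $\varphi=\varphi_{12}/\|\varphi_{12}\|$ and $\psi=\psi_{12}$. Both functions have eigenvalue $-4$, and $\ker\Pi=\mathbb C\varphi$. By \eqref{half} and the linear mass identity, $\|\Ob Uy_0\|_{L^2(0,T_0)}$ is comparable to $\|\Pi y_0\|$. So \eqref{est} gives, for $\eps\leq1$,
\begin{gather}
\|\Pi y_0\|\leq C_0\big(\|\Ob y\|_{L^2(0,T_0)}+\eps^3\big),\label{b1}\\
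\|\Ob y\|_{L^2(0,T_0)}\leq C_0\big(\|\Pi y_0\|+\eps^3\big),\qquad\|\Pi y(T_0)\|\leq\tfrac12\|\Pi y_0\|+C_0\eps^3.\label{b2}
\end{gather}

Suppose that $\|\Ob y\|_{L^2(0,T+T_0)}\leq\eps^3$. By \eqref{b1}, both $\|\Pi y(0)\|$ and $\|\Pi y(T)\|$ are at most $2C_0\eps^3$. By \eqref{est}, $y=\alpha e^{-4it}\varphi+O_T(\eps^3)$ in $Y_T$, with $|\alpha|=\eps$. From \eqref{modal},
\[
\frac d{dt}\big(e^{4it}\langle y,\psi\rangle\big)=e^{4it}\big(i\mu\langle N(y),\psi\rangle-\kappa\psi'(0)\,\Ob y\big).
\]
We integrate over $(0,T)$, and use $\Pi\psi=\psi$ and \eqref{nl}. With $C$ independent of $T$, we obtain
\[
T\mu|\langle\varphi^3,\psi\rangle|\,\eps^3\leq C(1+\sqrt T)\eps^3+C_T\eps^5 .
\]
By \eqref{cubic}, this is false if $T$ is fixed large and $\eps$ is small. So \eqref{mass} gives $\|y(T+T_0)\|^2\leq\eps^2-2\kappa\eps^6$ for all small data. Iterating, we get $\|y(t)\|^2\leq C(1+t)^{-1/2}$.

Finally, assume that $\|\Pi y_0\|\leq4C_0\|y_0\|^3$, for instance $y_0=\eps\varphi$. By \eqref{b2} and \eqref{mass}, we have $\|y(T_0)\|^2\geq\eps^2-C\eps^6$ and $\|\Pi y(T_0)\|\leq3C_0\eps^3$. For small $\eps$, $y(T_0)$ therefore satisfies the same assumption. Iterating, we get $\|y(t)\|^2\geq c(1+t)^{-1/2}$. This proves Theorem \ref{T1}.\qed

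\section{Proof of Theorem \ref{T2}}\label{S5}

Let $E=C^\infty([0,\pi];\R)$ and $B=C^1([0,\pi];\R)$. In this section, spaces and derivatives are taken over $\R$ unless stated otherwise. We begin with a variant of the transversality theorems of \cite{Sm,He}. It says that, for a generic parameter, every solution of an overdetermined equation persists to first order.

\begin{lemma}\label{sard}
Let $X,Y$ be separable Hilbert spaces, and let $\Psi$ be a smooth map from an open subset of $X\times B$ to $Y$. Assume that $D_u\Psi$ has closed range and finite-dimensional kernel at each zero of $\Psi$. Then, for $\mu$ in a residual subset of $E$,
\begin{equation}\label{persist}
\Psi(u,\mu)=0\quad\Longrightarrow\quad D_\mu\Psi(u,\mu)\nu\in\Ran D_u\Psi(u,\mu)\ \text{ for all }\nu\in E .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma_d$ be the set of zeros where \eqref{persist} fails and $\dim\ker D_u\Psi=d$. By separability, it suffices to show that each point of $\Sigma_d$ has a neighborhood in $\Sigma_d$ whose projection to $B$ meets $E$ in a nowhere dense set.

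Fix such a point and a direction $\nu\in E$ violating \eqref{persist}. Let $X_0=\ker D_u\Psi$, and let $\Pi_0$ be the orthogonal projection onto $\Ran D_u\Psi\oplus\R D_\mu\Psi\nu$, all derivatives being taken at this point. Write $u=\xi+u'\in X_0\oplus X_0^\perp$ and $\mu=s\nu+\mu'$, with $\mu'$ in a closed complement of $\R\nu$. By the implicit function theorem, the equation $\Pi_0\Psi=0$ is locally equivalent to $u'=u'(\xi,\mu')$, $s=s(\xi,\mu')$, with smooth functions.

At a nearby point of $\Sigma_d$, the kernel of $D_{(u,s)}\Pi_0\Psi$ is the $d$-dimensional space
\[
\{(\dot\xi+D_\xi u'\,\dot\xi,\ D_\xi s\,\dot\xi):\dot\xi\in X_0\}.
\]
It contains $\ker D_u\Psi\times\{0\}$, which also has dimension $d$. Hence $D_\xi s=0$ there. So the projection is contained in the set
\[
\{s(\xi,\mu')\nu+\mu'\ :\ D_\xi s(\xi,\mu')=0\},
\]
where $\xi$ and $\mu'$ range over small closed balls. This set is closed in $B$, because the ball of $X_0$ is compact. By Sard's theorem, it meets each line parallel to $\nu$ in a null set. Its intersection with $E$ is thus closed and has empty interior in $E$.
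\end{proof}

We now define the maps to which the lemma is applied. Let $N_k(u)=|u|^{2k}u$, so that $N_1=N$ and
\begin{equation}\label{euler}
N_k'(y)(\theta y)=(2k+1)\,\theta N_k(y)\qquad\text{for real }\theta .
\end{equation}
Given $(y_0,\mu)\in H^1_0\times B$, let $y$ solve $i\partial_ty+\A y+\mu N(y)=0$ with $y(0)=y_0$, and put
\[
Lz=i\partial_tz+\A z+\mu N'(y)z .
\]
Fix a countable set $\mathcal D\subset C_c^\infty((0,\pi);\R)$ which is dense in $L^2((0,\pi);\R)$. Let $T>0$ be rational, let $k\geq1$ and $r\geq0$ be integers, and let $\chi_1,\dots,\chi_r$ belong to $\{n^4\cos(nx)\chi:n\in\N^*,\ \chi\in\mathcal D\}$. Define
\begin{equation}\label{prol}
\begin{gathered}
\Psi\big(y_0,w_1(0),\dots,w_r(0);\mu\big)=(\Ob y,\Ob w_1,\dots,\Ob w_r),\\
\text{where}\quad Lw_j=\chi_jN_k(y).
\end{gathered}
\end{equation}
This map goes from the open subset of $(H^1_0)^{r+1}\times B$ on which $y$ exists on $[0,T]$ to $L^2(0,T)^{r+1}$. It is smooth, by \eqref{adm} and the implicit function theorem for Duhamel's formula in the algebra $C_TH^1_0$. Its derivative is $(\Ob z,\Ob\dot w_1,\dots,\Ob\dot w_r)$, where
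\begin{equation}\label{var}
Lz=-\nu N(y),\qquad L\dot w_j=\chi_jN_k'(y)z-\nu N'(y)w_j-\mu N''(y)(z,w_j),
\end{equation}
and $z(0)$, $\dot w_j(0)$, $\nu$ are the variations of the arguments.

For $\nu=0$, apply \eqref{peetre} first to $z$ and then to each $\dot w_j$. This bounds the variations of the initial data by the derivative of $\Psi$ and a compact term. So the hypothesis of Lemma \ref{sard} holds. There are countably many maps \eqref{prol}. Hence there is a residual set $\mathcal R_1\subset E$ on which \eqref{persist} holds for all of them.

\begin{theorem}\label{rigid}
If $\mu\in\mathcal R_1$, every nonzero invisible solution is an undamped standing wave.
\end{theorem}

\begin{proof}
Let $y$ be an invisible solution, which is smooth by Proposition \ref{lasalle}, and let $\rho=|y|^2$. Fix a rational $T>0$. Let $K$ and $P$ be as in Corollary \ref{cor}, and define the real vector space
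\[
\Hid=\{F\in L^2(Q)\ :\ F=Lz\text{ for some }z\in C_TL^2\text{ with }\Ob z=0\}.
\]
For $F\in\Hid$ we can choose $z$ with $Pz(0)=0$; we call it the \emph{normalized} solution. By \eqref{closed}, $\Hid$ is closed, hence weakly closed, in $L^2(Q)$.

\medskip
{\bf Step 1: oscillating sources.} Let $G\in C^\infty(\overline Q)$ vanish near $x=0$ and $x=\pi$, and fix $r$. Suppose that $z_n$ are normalized solutions with
\[
Lz_n=\sum_{l=1}^rs_l\,(ln)^4\cos(lnx)\,G,
\]
where the numbers $s_l\in[-1,1]$ may depend on $n$. We claim that
\begin{equation}\label{wkb}
z_n\text{ is bounded in }L^\infty(Q),\qquad z_n-\sum_{l=1}^rs_l\cos(lnx)\,G\to0\ \text{ in }C_TL^2 .
\end{equation}

The operator $L$ preserves the form $a\cos nx+b\sin nx$. It acts on the pair $(a,b)$ as $n^4(I+n^{-1}R_n)$, where $R_n$ is a polynomial in $1/n$ whose coefficients are fixed real-linear differential operators with smooth coefficients. The pair $\sum_{j=0}^4(-n^{-1}R_n)^j(G,0)$ therefore defines a smooth function $u_n$, vanishing near both ends, such that
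\[
u_n=\cos(nx)G+O(1/n)\ \text{ uniformly},\qquad Lu_n=n^4\cos(nx)G+e_n .
\]
Here $e_n$ is $O(1/n)$ in $C_TL^2$ and $O(1)$ in $C_TH^1_0$.

Let $v_n=z_n-\sum_ls_lu_{ln}$. Then $\Ob v_n=0$. Also $Pv_n(0)\to0$, since $u_n(0)\rightharpoonup0$ and $P$ has finite rank. By \eqref{closed}, $v_n\to0$ in $C_TL^2$. By \eqref{peetre}, $v_n$ is bounded in $C_TH^1_0$. This proves \eqref{wkb}.

\medskip
{\bf Step 2: higher powers.} We show that
\begin{equation}\label{powers}
\chi N_k(y)\in\Hid\qquad\text{for all }k\geq1\text{ and }\chi\in E .
\end{equation}
For $k=1$, this is \eqref{persist} for the map \eqref{prol} with $r=0$. Assume it for some $k$. Take $\chi\in\mathcal D$, a real function $\eta\in C_c^\infty(0,\pi)$ equal to $1$ on the support of $\chi$, and $r=\dim K+1$. For $n\geq1$ and $1\leq j\leq r$, put
\[
\chi_j=(jn)^4\cos(jnx)\chi,\qquad\nu_j=-(jn)^4\cos(jnx)\eta .
\]
By the induction hypothesis, the equation $Lw_j=\chi_jN_k(y)$ has a normalized solution. It belongs to $C_TH^1_0$ by Corollary \ref{cor}(a). We have thus obtained a zero of \eqref{prol}.

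By \eqref{persist}, for each $\nu=\nu_l$, System \eqref{var} has a solution whose $r+1$ observations all vanish. Since $r>\dim K$, a nontrivial real combination of these $r$ solutions also satisfies $Pz(0)=0$. We denote it by $(z,\dot w_1,\dots,\dot w_r)$, with $\nu=\sum s_l\nu_l$ and $\max|s_l|=1$. By Step 1, as $n\to\infty$, the functions $z$ and $w_j$ are bounded in $L^\infty(Q)$, and in $L^2(Q)$
\[
z=\sum_ls_l\cos(lnx)\,\eta\rho\,y+o(1),\qquad w_j=\cos(jnx)\,\chi\rho^ky+o(1).
\]
Inserting this in \eqref{var} and using \eqref{euler}, we find
\[
n^{-4}L\dot w_j=\sum_ls_l\big((2k+1)j^4+3l^4\big)\cos(jnx)\cos(lnx)\,\chi N_{k+1}(y)+o(1).
\]
The left-hand side belongs to $\Hid$. Pass to a subsequence along which $s_l\to s_l^*$ for all $l$, and choose $j$ with $s_j^*\neq0$. The right-hand side converges weakly to $(k+2)j^4s_j^*\,\chi N_{k+1}(y)$. So $\chi N_{k+1}(y)\in\Hid$ for $\chi\in\mathcal D$, and for all $\chi\in E$ by density. This proves \eqref{powers}.

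\medskip
{\bf Step 3: $\rho$ is independent of $t$.} Suppose that $\partial_t\rho\neq0$ at some point; then $\rho>0$ there. Time translates of $y$ are invisible too. So we may assume that $\rho>0$ and $\partial_t\rho\neq0$ on $[0,T]\times\overline J$, where $T$ is a small rational number and $J$ is an open interval with $\overline J\subset(0,\pi)$.

The functions $x$ and $\rho$ separate the points of this rectangle. Let $\theta\in C_c((0,T)\times J)$ be real. By the Stone--Weierstrass theorem, $\theta/\rho$ is a uniform limit on the rectangle of real polynomials in $(x,\rho)$. Multiply these by $\eta\rho y$, where $\eta\in C_c^\infty(J)$ is real and $\eta\theta=\theta$. From \eqref{powers}, we get $\theta y\in\Hid$.

Now choose a real $\theta_0\in C_c^\infty((0,T/2)\times J)$ with $\iint\theta_0y\neq0$. We have just shown that
\[
F_n=\theta_0\cos(\la_nt)\sin(nx)\,y\in\Hid .
\]
By \eqref{closed} and Lemma \ref{obs}, the normalized solutions of $Lz_n=F_n$ are bounded in $L^2_{T/2}H^1_0$. Take $\zeta\in C_c^\infty(0,T/2)$ with $\zeta\theta_0=\theta_0$, and test the equation against $\zeta(t)e^{-i\la_nt}\sin nx$. This gives
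\[
\iint_QF_ne^{-i\la_nt}\sin nx=\iint_Q\big(-i\zeta'z_n+\zeta\mu N'(y)z_n\big)e^{-i\la_nt}\sin nx=O(1/n).
\]
By the Riemann--Lebesgue lemma, the left-hand side tends to $\frac14\iint\theta_0y\neq0$. This is a contradiction.

\medskip
{\bf Step 4: one frequency.} We now have $y(t)=e^{it(\A+\mu\rho)}y(0)$, where $\A+\mu\rho$ is self-adjoint. Consider the complex space of initial data whose orbits under this group have zero observation on $\R$. It is invariant under the group, and it has finite dimension by Corollary \ref{cor}(b). Hence
\[
y=\sum_{j=1}^me^{i\omega_jt}\phi_j,\qquad\omega_1<\dots<\omega_m,
\]
where the $\phi_j$ are nonzero eigenfunctions of $\A+\mu\rho$. We conclude by an elementary case of the spectral argument of \cite{KK}. If $m\geq2$, the coefficient of $e^{i(\omega_m-\omega_1)t}$ in $\rho$ is $\phi_m\overline{\phi_1}$, and it must vanish by Step 3. This is impossible, since nonzero solutions of a linear ordinary differential equation have isolated zeros. So $m=1$, and $\phi_1$ solves \eqref{prof}.
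\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first apply Lemma \ref{sard} to the map $(\omega,\sigma;\mu)\mapsto S_\mu(\gamma,\omega,\sigma)$ on $\{\sigma>0\}$. At a zero, let $\mathcal L=\partial_x^4-\gamma\partial_x^2+3\sigma\mu\varphi^2-\omega$. The variation $\dot\varphi$ in a direction $\nu$ solves $\mathcal L\dot\varphi=-\sigma\nu\varphi^3$ with zero Cauchy data at $0$. Given $(c_1,c_2)\neq(0,0)$, we can choose the Cauchy data at $\pi$ of a solution $\psi\not\equiv0$ of $\mathcal L\psi=0$ so that Green's formula reads
\[
c_1\dot\varphi(\pi)+c_2\dot\varphi''(\pi)=-\sigma\int_0^\pi\nu\varphi^3\psi\,dx .
\]
As $\varphi$ and $\psi$ have isolated zeros, this is nonzero for some $\nu\in E$. So $D_\mu S_\mu$ maps $E$ onto $\R^2$. By Lemma \ref{sard}, all zeros of $S_\mu(\gamma,\cdot,\cdot)$ with $\sigma>0$ are nondegenerate when $\mu$ lies in a residual set $\mathcal R_2$. The hypothesis of Lemma \ref{small} defines an open dense set $\mathcal R_3\subset E$. We take $\mathcal R=\mathcal R_1\cap\mathcal R_2\cap\mathcal R_3$, which does not depend on $\kappa$.

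{\bf(a)} Let $\phi$ be a profile with $\|\phi\|\leq R$. Since $e^{i\omega t}\phi$ solves \eqref{sys}, \eqref{est} gives $\|\phi\|_1\leq C\|\phi\|$. By interpolation, $\|\phi\|\leq C\|\phi\|_{-4}$. The equation gives $|\omega|\,\|\phi\|_{-4}\leq C\|\phi\|$. So $\omega$ is bounded, $\phi$ is bounded in $H^4$, and $\sigma=|\phi'''(0)|^2$ is bounded. If there were infinitely many such profiles, the pairs $(\omega,\sigma)$ would accumulate. At a point with $\sigma>0$, the limit would be a non-isolated zero of $S_\mu(\gamma,\cdot,\cdot)$, which contradicts nondegeneracy. A point with $\sigma=0$ is excluded by Lemma \ref{small}.

{\bf(b)} By Proposition \ref{lasalle}, Theorem \ref{rigid} and (a), the limit set of a solution lies in the union of $\{0\}$ and finitely many disjoint circles $\{e^{i\theta}\phi:\theta\in\R\}$. Being connected, it lies in just one of these sets. Since the trajectory is precompact, (b) follows.

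The lower bound on the number of profiles follows from Proposition \ref{defoc}, because $\mathcal R\subset\mathcal R_2$.
\end{proof}

\end{document}
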